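# The $k$ Most Likely Labels Are Not the Most Robust: Optimal Certified Top-$k$ Predictions via Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies that a label stays in a list of $k$ predictions under small $\ell_2$ perturbations. The standard list consists of the $k$ labels that are most likely under Gaussian noise, and its certified radius is known to be tight. We ask whether it is the right list, and show that it is not for any $k\ge2$. We determine the largest radius that any list rule can certify for a label of probability at least $p$. As $p\to1$, the standard list adds only a constant to the top-1 radius, whereas the optimal list multiplies it by $\sqrt{2k/(k+1)}$. We give a black-box algorithm that comes within any fixed additive error of the optimal radius in polynomial time, with a number of queries independent of the dimension. We also determine the asymptotically exact trade-off between the radius and the number of non-adaptive queries.

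## 1 Introduction

Small perturbations of an input can change the prediction of a classifier. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) defends against them by evaluating a base classifier on copies of the input with Gaussian noise of standard deviation $\sigma$. A label that has probability at least $p$ under this noise remains the most likely label within $\ell_2$ distance $\sigma\Phi^{-1}(p)$, where $\Phi$ is the standard Gaussian distribution function.

Many systems return $k$ labels rather than one. Jia et al. (2020) analyze the rule that returns the $k$ most likely labels, which we call *voting*. When only the lower bound $p$ is known, as in their BinoCP method, their radius is $\sigma\omega_k(p)$, where
$$\omega_k(p)=\Phi^{-1}(p)+\Phi^{-1}\Big(\frac{k}{k+1}\Big).$$
Their tightness theorem shows that the analysis of voting cannot be improved. It does not address the choice of voting itself. We keep the base classifier, the noise and the certification test unchanged, and ask which $k$ labels should be returned.

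Our first result is that the optimal radius is $\sigma\rho_k(p)$, where $\rho_k(p)$ is the circumradius at which a regular simplex code with $k+1$ vertices is decoded correctly with probability $p$. It exceeds the voting radius for every $k\ge2$ and every $p>1/(k+1)$. The reason is that the worst case for voting gives the true label a half-space and lets arbitrary rivals share the rest. A better rule ignores rivals that have no certificate of their own nearby. The exact value then follows quickly from the recent proof of the weak simplex conjecture (Mulgund, 2026).

Most of our work goes into computing such a list. The optimal rule maximizes a non-concave black-box function over a high-dimensional ball. We avoid this maximization by querying the base classifier at pairwise combinations of noise vectors and solving one convex program per label.

We make three contributions:

- **Theory.** We find the optimal certified radius over all top-$k$ rules, and identify what a rule must give up to beat voting.
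- **Algorithm.** For fixed $k$ and $\epsilon$, we attain radius $\sigma(\rho_k(p)-\epsilon)$ in time polynomial in the dimension, the number of labels and $1/(1-p)$.
- **Query complexity.** We prove matching upper and lower bounds on the radius attainable with $(1-p)^{-\lambda}$ non-adaptive queries. The full gain is reached at $\lambda=(k-1)/(k+1)$.

## 2 Optimal Certified Radius for Top-$k$ Predictions

Let $f:\mathbb R^d\to\{1,\dots,c\}$ be a measurable base classifier, and let $k<c$. Write $p_l(x)=\Pr(f(x+\sigma Z)=l)$, where $Z$ is a standard Gaussian vector. A *top-$k$ rule* $g$ assigns to every $f$ and $x$ a set $g(x)$ of at most $k$ labels.

We say that $g$ *certifies radius $r$ at confidence $p$* if, for all $f$, $x$ and $l$,
$$p_l(x)\ge p\quad\Longrightarrow\quad l\in g(x+\delta)\ \text{ for all }\|\delta\|\le r.$$
All vector norms are Euclidean. A randomized rule has *failure probability* $\alpha$ if, for each such $f,x,l,\delta$, the conclusion holds with probability at least $1-\alpha$.

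For $W\sim\mathcal N(0,1)$ and $r\ge 0$, define
$$P_k(r)=\mathbb E\,\Phi\Big(W+r\sqrt{\tfrac{k+1}{k}}\Big)^k,\qquad \rho_k=P_k^{-1},\qquad \kappa=\sqrt{\frac{2k}{k+1}}.$$
The function $P_k$ is continuous and strictly increasing from $1/(k+1)$ to $1$. We assume $1/(k+1)<p<1$ throughout.

**Theorem 1 (Certified radius).** *Let $0\le r<\sigma\rho_k(p)$. The rule that returns the $k$ labels with the largest scores $\max_{\|\delta\|\le r}p_l(x+\delta)$ certifies radius $r$ at confidence $p$.*

**Theorem 2 (Tightness over all rules).** *If $d\ge k$, no top-$k$ rule certifies radius $\sigma\rho_k(p)$ at confidence $p$. This includes randomized rules with failure probability below $1/(k+1)$.*

*Proofs.* See Appendix A. ∎

The next two propositions describe the size of the gain and its price.

**Proposition 1.** *For $k\ge2$ we have $\rho_k(p)>\omega_k(p)$, and*
$$\kappa\,\Phi^{-1}(p)\le\rho_k(p)\le\kappa\,\Phi^{-1}\Big(1-\frac{1-p}{k}\Big).$$
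*In particular, $\rho_k(p)=\kappa\,\Phi^{-1}(p)+o(1)$ as $p\to1$.*

**Proposition 2.** *Let $R_g(p)$ be the supremum of the radii that a deterministic rule $g$ certifies at confidence $p$.*

1. *If $g(x)$ depends only on $(p_1(x),\dots,p_c(x))$, then $R_g(p)\le\sigma\omega_k(p)$.*
2. *The same bound holds if $g(x)$ always contains every label with $p_l(x)>1/(k+1)$.*
3. *For every $g$ there is a constant $C_g$ such that $R_g(p)\le\sigma\Phi^{-1}(p)+C_g$ for all $p\ge1/2$.*

*Proofs.* See Appendix B. ∎

These results have the following consequences.

- For $k=1$, both $\rho_k$ and $\omega_k$ equal $\Phi^{-1}$. So voting is optimal exactly when $k=1$.
- For any fixed $K$ and $p$ close to 1, the optimal list of two labels has a larger radius than voting with $K$ labels.
- Label probabilities at the input are not enough to obtain any gain.
- A rule that beats voting must sometimes drop a label of moderate probability.
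- No single rule is optimal at all confidence levels, so the dependence on a target radius in Theorem 1 is unavoidable.

## 3 Prediction and Certification with Black-Box Queries

### 3.1 Prediction in polynomial time

A rule is *non-adaptive* if it chooses all its queries to $f$ before seeing any answer. Running time means the expected number of arithmetic operations, Gaussian draws and queries.

**Theorem 3 (Polynomial-time prediction).** *Fix $k\ge2$ and $\epsilon\in(0,1)$. For every $p$ with $\rho_k(p)\ge\epsilon$ and every $\alpha\in(0,1)$, there is a non-adaptive rule that certifies radius $\sigma(\rho_k(p)-\epsilon)$ at confidence $p$ with failure probability $\alpha$. It makes at most*
$$C(k,\epsilon)\,(1-p)^{-100/\epsilon^2}\log(2/\alpha)$$
*queries, and its running time is polynomial in this bound, $c$ and $d$.*

*Proof.* See Appendix C. ∎

The main case is $p$ close to 1, which Algorithm 1 handles. Its parameters are
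$$a=\Phi^{-1}(p),\qquad \tau=\frac\epsilon7,\qquad R=\frac{\rho_k(p)-\epsilon}{\tau}+1,\qquad K=\lceil a^5\rceil,$$
$$T=\frac R{\sqrt2},\qquad \theta=\frac Tk+2,\qquad m=\lceil R^4\rceil,\qquad N=\lceil4m^3e^{T^2/2}\rceil.\tag{1}$$

Given points $z_1,\dots,z_N\in\mathbb R^m$ and labels $y_{ij}=y_{ji}$, define the *cost* of label $l$ as
$$V_l=\min_{w,u}\ \Big(L_l(w,u)+\tfrac14\Lambda(w,u)\Big).\tag{2}$$
The minimum is over probability vectors $w\in\mathbb R^N$ and vectors $u_1,\dots,u_N$ in the unit ball of $\mathbb R^m$, and
$$L_l=\max_j\sum_{i:\,y_{ij}\ne l}w_i\big(\langle u_i,z_j\rangle+\theta\big)_+,\qquad 
\Lambda=\max_{\|b\|=1}\sum_iw_i\langle b,z_i-Tu_i\rangle^2.$$

> **Algorithm 1: PairPredict**
>
> **Input:** $f,k,\sigma,x,p,\epsilon$. **Output:** $k$ labels.
>
> 1. Draw $G\in\mathbb R^{d\times m}$, $\xi_1,\dots,\xi_K\in\mathbb R^d$ and $z_1,\dots,z_N\in\mathbb R^m$, all with independent standard Gaussian entries.
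> 2. For $i\le j$, let $y_{ij}=y_{ji}$ be the most frequent label among
> $$f\Big(x+\sigma\tau\,G\frac{z_i+z_j}{\|z_i+z_j\|}+\sigma\sqrt{1-\tau^2}\,\xi_t\Big),\qquad t=1,\dots,K.$$
> 3. Compute each $V_l$ to within $0.01$.
> 4. Return the $k$ labels with the smallest computed costs.

Every query has distribution $\mathcal N(x,\sigma^2I)$, as in ordinary smoothing. Only the correlations between queries are different.

The idea behind (2) is as follows. If $l$ is confident at a nearby point, a few samples $z_i$ happen to lean toward that point. Such a sample usually produces the label $l$ when paired with any partner that does not lean away. The program asks for samples with this behavior. Each sample may name its own direction $u_i$, which makes the program convex in $(w_i,w_iu_i)$. Among any $k+1$ labels, two must name directions that do not lean far enough away from each other, and they cannot both win the same pairs.

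### 3.2 The number of queries

If we count only queries, much less suffices. For $0\le\lambda\le\frac{k-1}{k+1}$, let
$$\psi_k(\lambda)=\sqrt{\frac{k-1}{2k}\,\lambda}+\sqrt{1-\frac{k+1}{2k}\,\lambda}.$$
This function increases strictly from $1$ to $\kappa$.

**Theorem 4 (Queries versus radius).** *Fix $k\ge2$, $0<\lambda\le\frac{k-1}{k+1}$, $\epsilon\in(0,1)$ and $0<\alpha<\frac1{k+1}$. Consider non-adaptive rules with $\lfloor(1-p)^{-\lambda}\rfloor$ queries and failure probability $\alpha$. For all $p$ close enough to 1:*

1. *In every dimension, some such rule certifies radius $\sigma(\psi_k(\lambda)-\epsilon)\Phi^{-1}(p)$ at confidence $p$.*
2. *In all sufficiently large dimensions, no such rule certifies radius $\sigma(\psi_k(\lambda)+\epsilon)\Phi^{-1}(p)$ at confidence $p$.*

*Proof.* See Appendix D. ∎

We do not claim that the rule in part 1 runs in polynomial time.

### 3.3 Certification

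Certification needs no new procedure. Fix the target radius and a confidence $p$ at which the chosen rule certifies it. Given $x$ and $l$, compute the Clopper–Pearson lower bound $\underline{p_l}$ from independent noisy copies, and accept if $\underline{p_l}\ge p$.

This test needs on the order of $1/(1-p)$ samples. By Theorem 4, prediction at asymptotically the optimal radius therefore takes fewer queries than certification already does.

## 4 Numerical Comparison

Table 1 compares the radii. The numbers $\sqrt{(k+1)/k}\,\rho_k(p)$ are the classical selection constants of Bechhofer (1954). We have not run experiments on trained networks.

| $p$ | top-1 | voting, $k=3$ | optimal, $k=3$ | voting, $k=5$ | optimal, $k=5$ |
|---|---|---|---|---|---|
| 0.9 | 1.28 | 1.96 | 2.12 | 2.25 | 2.47 |
| 0.99 | 2.33 | 3.00 | 3.29 | 3.29 | 3.66 |
| 0.999 | 3.09 | 3.76 | 4.16 | 4.06 | 4.55 |

**Table 1: Certified radius in units of $\sigma$.**

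Our optimality statement concerns certificates that use only a lower bound on $p_l$. The SimuEM method of Jia et al. also bounds the other probabilities, and on some examples this gives a larger radius than ours.

With $n$ samples and error level $\alpha$, however, both of their estimators return a lower bound of at most $\alpha^{1/n}$ and upper bounds of at least $1-\alpha^{1/n}$. Their radius therefore never exceeds $\sigma\omega_k(\alpha^{1/n})$. For their default $n=10^5$ and $\alpha=0.001$, this ceiling is $4.78\sigma$ at $k=5$. The same samples certify up to about $5.4\sigma$ for the rule of Theorem 1.

## 5 Related Work

### 5.1 Certified top-$k$ predictions

The closest work is Jia et al. (2020). To our knowledge, $\sigma\omega_k(p)$ was the best radius known in our setting. Later work treats $\ell_0$ perturbations (Jia et al., 2022; Hammoudeh & Lowd, 2023) and invariance of the whole predicted set (Leino & Fredrikson, 2021).

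Other work strengthens smoothing certificates by measuring more at the clean input (Levine et al., 2020; Li et al., 2022). We keep the measurement and change the prediction. Searching the ball around the received input is a familiar idea: it appears in Tramèr (2022), and worst-case scores are used in robust conformal prediction (Gendler et al., 2022).

### 5.2 Coding theory and list decoding

The formula $\omega_k$ also appears as the minimum-energy converse of Polyanskiy et al. (2011). The exact minimum energy is due to Mulgund (2026). We use his theorem only for Theorem 1 and for the part of Theorem 3 in which $p$ is bounded away from 1.

The factor $\kappa$ is the classical constant in Jung's theorem and in Euclidean list decoding (Blachman & Few, 1963; Zhang & Vatedka, 2022). Controlling a reweighted sample through its second moments is standard in list-decodable estimation (Charikar et al., 2017). Jeronimo et al. (2023) decode expander codes up to the Johnson bound with relaxations for which the distance proof remains valid, and (2) follows the same principle. Dimension-free query algorithms in Gaussian space are known in property testing (De et al., 2019).

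## 6 Conclusion

For $k\ge2$, the $k$ most likely labels are not the list with the largest certified radius. We determined the optimal radius, approached it in polynomial time, and found its non-adaptive query exponent. The constants in Theorem 3 are far too large for deployment. It remains open to find a practical rule, to determine what adaptive queries can achieve, and to find the optimal rule for certificates that also bound the other labels.

## Appendix A: Proofs of Theorems 1 and 2

In all appendices we rescale so that $\sigma=1$, and translate so that the rule is evaluated at the origin. We write $\gamma$ for standard Gaussian measure and $a=\Phi^{-1}(p)$. For a fixed label $l$ and any classifier $F$, let
$$\operatorname{err}_F(v)=\Pr(F(v+Z)\ne l).$$
We call $l$ an *$(r,\eta)$-candidate* for $F$ if $\operatorname{err}_F(v)\le\eta$ for some $\|v\|\le r$. Certifying radius $r$ at confidence $p$ means returning every $(r,1-p)$-candidate for $f$.

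**Lemma 1 (Mulgund, 2026, Corollary 2.8).** *In any dimension, let $v_1,\dots,v_{k+1}$ have norm at most $r$, and let $\mathcal A_1,\dots,\mathcal A_{k+1}$ be disjoint measurable sets. Then*
$$\frac1{k+1}\sum_i\Pr(v_i+Z\in\mathcal A_i)\le P_k(r).$$

**Proof of Theorem 1.** An $(r,1-p)$-candidate has score at least $p$. If it is not returned, then $k+1$ labels have score at least $p$. Apply Lemma 1 to their maximizing points and their decision regions. This gives $p\le P_k(r)$, contradicting $r<\rho_k(p)$. ∎

**Proof of Theorem 2.** Let $v_1,\dots,v_{k+1}$ be a centered regular simplex of circumradius $r=\rho_k(p)$, and let $f$ return the index of the nearest vertex. The simplex is congruent to the set of points $r\sqrt{(k+1)/k}\,e_i$ in $\mathbb R^{k+1}$, for which the nearest vertex is given by the largest coordinate. Conditioning on the $i$th noise coordinate gives $p_i(v_i)=P_k(r)=p$.

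Thus $k+1$ labels are $(r,1-p)$-candidates. Every list omits one of them, so some candidate is omitted with probability at least $1/(k+1)$. ∎

## Appendix B: Proofs of Propositions 1 and 2

We use the Neyman–Pearson lemma in the form
$$\big|\Phi^{-1}(\Pr(v+Z\in\mathcal A))-\Phi^{-1}(\gamma(\mathcal A))\big|\le\|v\|,\qquad 0<\gamma(\mathcal A)<1.\tag{3}$$
For $v\ne0$, equality requires $\mathcal A$ to be a half-space up to a null set.

**Proof of Proposition 1.** Consider the simplex classifier above, with $r=\rho_k(p)$. Each of its regions is a cone at the origin of measure $1/(k+1)\neq 1/2$, so it is not a half-space. Hence (3) is strict, and
$$\Phi^{-1}(p)-\Phi^{-1}\big(1/(k+1)\big)<r.$$
This is the first claim.

The distance from a vertex to each of its $k$ bisecting hyperplanes is $r/\kappa$. Therefore $\Phi(-r/\kappa)\le1-p\le k\,\Phi(-r/\kappa)$, which gives the two bounds. Their difference is $O(1/a)$ as $a\to\infty$. ∎

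**Proof of Proposition 2.** Let $t=\Phi^{-1}(k/(k+1))$.

For part 1, choose a label $l\le k+1$ that $g$ omits when the probability vector is uniform on $\{1,\dots,k+1\}$. Let $f=l$ on $\{z_1\ge t\}$, and divide the complement equally among the other $k$ labels. Then $l\notin g(0)$, although $p_l((t+a)e_1)=p$.

For part 2, use the same construction with any threshold $t'>t$. The other $k$ labels now have probability above $1/(k+1)$, so they fill the list. Let $t'\downarrow t$.

For part 3, note that $2\Phi(-a-1)\le\Phi(-a)$ for $a\ge0$. Hence the slab $\{|z_1-r|\le a+1\}$ has probability at least $p$ under $\mathcal N(re_1,I)$. Suppose $R_g(p)-\Phi^{-1}(p)$ is unbounded above. We can then choose $k+1$ pairs $(p,r)$ in succession, each with $0\le r<R_g(p)$, so that each slab lies strictly to the right of the previous one. Give these slabs distinct labels. All $k+1$ labels must belong to $g(0)$, a contradiction. ∎

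## Appendix C: Proof of Theorem 3

We first reduce the dimension and amplify the confidence, and then analyze the program (2). All $o(1)$ terms are uniform in the classifier, $c$ and $d$.

We will use that among $k+1$ vectors of norm at most 1, two have inner product at least $-1/k$. This follows by expanding the squared norm of their sum.

### C.1 Two reductions

**Lemma 2 (Dimension reduction).** *Let $h$ be a classifier on $\mathbb R^d$, let $\|v\|\le r$, and let $G$ be a $d\times m$ standard Gaussian matrix with $m\ge2$. Let $\mu$ be the mean norm of a standard Gaussian vector in $\mathbb R^m$. Define $F(w)=h(Gw/\|w\|)$ and $v'=G^\top v/\mu$. Then, for $t\ge0$,*
$$\mathbb E\operatorname{err}_F(v')\le e^{(r^4+2r^2)/(4m)}\operatorname{err}_h(v),\qquad 
\Pr\big(\|v'\|>r(1+t/\mu)\big)\le e^{-t^2/2}.$$

*Proof.* Let $Z$ be standard Gaussian in $\mathbb R^m$. Gaussian concentration gives $m-1\le\mu^2\le m$ and
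$$\mathbb Ee^{t\|Z\|}\le e^{t\mu+t^2/2}\quad\text{for all real }t.\tag{4}$$
The second claim follows because $G^\top v$ is distributed as $\|v\|Z$.

Take $Z$ independent of $G$, and put $Y=GZ/\|Z\|$ and $S=\langle v,Y\rangle$. A change of measure gives
$$\mathbb E\operatorname{err}_F(v')=\mathbb E\Big[\mathbb I(h(Y)\ne l)\exp\Big(\frac{\|Z\|S}{\mu}-\frac{\|G^\top v\|^2}{2\mu^2}\Big)\Big].$$
Split $G$ along $Z$ and its orthogonal complement. This shows that $Y$ is standard Gaussian and that $\|G^\top v\|^2=S^2+\|v\|^2X$, where $X\sim\chi^2_{m-1}$ and $Y,X,\|Z\|$ are independent.

Integrate over $\|Z\|$ using (4). The two terms in $S^2$ cancel. Integrating over $X$ then gives the upper bound
$$\mathbb E\big[\mathbb I(h(Y)\ne l)e^S\big]\Big(1+\frac{\|v\|^2}{\mu^2}\Big)^{-\frac{m-1}2}
\le\operatorname{err}_h(v)\,e^{\|v\|^2/2}\Big(1+\frac{\|v\|^2}{m}\Big)^{-\frac{m-1}2}.$$
The inequality $\log(1+x)\ge x-x^2/2$ finishes the proof. ∎

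**Lemma 3 (Confidence amplification).** *Fix $\tau\in(0,1)$, and put $s=\sqrt{1-\tau^2}$ and $K=\lceil a^5\rceil$. Let $h(y)$ be the most frequent label among $f(\tau y+s\xi_1),\dots,f(\tau y+s\xi_K)$, where the $\xi_i$ are independent standard Gaussians. If $\operatorname{err}_f(v)\le\Phi(-a)$, then as $a\to\infty$,*
$$\mathbb E\operatorname{err}_h(v/\tau)\le\exp\big(-\tfrac12(a/\tau-o(1))^2\big).$$

*Proof.* Let $\phi(y)=\Pr(f(v+\tau y+s\xi_1)\ne l)$, so that $\mathbb E\phi(Z)\le\Phi(-a)$. Put $\mathcal E=\{\phi\ge\Phi(-1/a)\}$. We first bound $\gamma(\mathcal E)$. We may assume it is positive, and write it as $\Phi(-t)$.

By (3),
$$\phi(y)\ge\Phi\big(-1/a-\tau\operatorname{dist}(y,\mathcal E)/s\big).$$
The Gaussian isoperimetric inequality (Borell, 1975) states that $\Pr(\operatorname{dist}(Z,\mathcal E)\le x)\ge\Phi(x-t)$ for $x\ge0$. So this distance is stochastically dominated by $(t+W)_+$. With $W,W'$ independent standard normals,
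$$\begin{aligned}
\Phi(-a)&\ge\Pr\big(sW'\le-s/a-\tau(t+W)_+\big)\\
&=\Pr\big(W'\le-1/a,\ \ sW'+\tau W\le-s/a-\tau t\big)\\
&\ge\Phi(-1/a)\,\Phi(-s/a-\tau t).
\end{aligned}$$
The last step is Slepian's inequality for two positively correlated normals. Since $\Phi(-1/a)\to1/2$, we obtain $\tau t\ge a-o(1)$.

For $y\notin\mathcal E$ and large $a$, each vote for $h(v/\tau+y)$ differs from $l$ with probability at most $\frac12-\frac1{3a}$. Hoeffding's inequality gives $\Pr(h(v/\tau+y)\ne l)\le e^{-2a^3/9}$. The expected error is therefore at most $\gamma(\mathcal E)+e^{-2a^3/9}$, which proves the claim. ∎

### C.2 The convex program

In the variables $w_i$ and $x_i=w_iu_i$, the feasible set of (2) is convex, and
$$L_l=\max_j\sum_{i:\,y_{ij}\ne l}(\langle x_i,z_j\rangle+\theta w_i)_+,\qquad
\Lambda=\max_{\|b\|=1}\sum_i\frac{\langle b,w_iz_i-Tx_i\rangle^2}{w_i},$$
with $0/0=0$. Both functions are convex. Since $\|x_i\|\le w_i$, their Lipschitz constants are polynomial in $N$, $T$ and $\max_i\|z_i\|$. Projected subgradient descent therefore computes $V_l$ to within $0.01$ in polynomial time.

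**Lemma 4 (Few labels have small cost).** *For arbitrary points $z_i$ and labels $y_{ij}=y_{ji}$, at most $k$ labels have $V_l<1/2$.*

*Proof.* Suppose $k+1$ labels do, and fix a minimizer for each. Independently for each such label $l$, draw an index $I_l$ according to its weights. Let $Z_l=z_{I_l}$, and let $U_l$ be the vector that its minimizer assigns to $I_l$.

Two of these labels, say 1 and 2, satisfy $\langle\mathbb EU_1,\mathbb EU_2\rangle\ge-1/k$. Write $L_1,\Lambda_1,L_2,\Lambda_2$ for the values at their minimizers, and put
$$H_1=\langle U_1,Z_2\rangle+\theta,\qquad H_2=\langle U_2,Z_1\rangle+\theta.$$
The label $y=y_{I_1I_2}$ cannot equal both 1 and 2, so
$$\min(H_1,H_2)\le\mathbb I(y\ne1)(H_1)_++\mathbb I(y\ne2)(H_2)_+.$$
Condition on $I_2$ in the first term and on $I_1$ in the second. This gives
$$\mathbb E\min(H_1,H_2)\le L_1+L_2.\tag{5}$$

Now let $D_1=\langle U_1,Z_2-TU_2\rangle$ and $D_2=\langle U_2,Z_1-TU_1\rangle$. By independence, $\mathbb ED_1^2\le\Lambda_2$ and $\mathbb ED_2^2\le\Lambda_1$. We also have
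$$H_i=\theta+T\langle U_1,U_2\rangle+D_i,\qquad \min(D_1,D_2)\ge-1-\tfrac14(D_1^2+D_2^2).$$
Hence
$$\mathbb E\min(H_1,H_2)\ge\theta-\frac Tk-1-\frac{\Lambda_1+\Lambda_2}4=1-\frac{\Lambda_1+\Lambda_2}4.$$
Together with (5), this gives $V_1+V_2\ge1$, a contradiction. ∎

**Lemma 5 (Candidates have small cost).** *Let $R\to\infty$, with $T,\theta,m,N$ as in (1), and put $A=(R+5)/\kappa$. Suppose $l$ is an $(R,e^{-A^2/2})$-candidate for a classifier $F$ on $\mathbb R^m$. Draw $z_1,\dots,z_N$ independently from $\gamma$, and set $y_{ij}=F((z_i+z_j)/\sqrt2)$. Then $V_l\le0.46$ with probability $1-o(1)$.*

*Proof.* Let $v$ witness that $l$ is a candidate. Put $u=v/R$ and $\nu=\mathcal N(Tu,I)$, noting that $Tu=v/\sqrt2$.

**Choosing the weights.** Let $\nu^-$ be $\nu$ conditioned on $\langle u,z-Tu\rangle\le0$. Then $\nu^-\le2\nu$ and $\nu^-\le2e^{T^2/2}\gamma$. So $\gamma$ is a mixture in which $\nu^-$ has weight $e^{-T^2/2}/2$.

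Generate the samples from this mixture, and mark those drawn from $\nu^-$. The expected number of marks is at least $2m^3$, so with probability $1-o(1)$ there are at least $m^3$. Let $w$ be uniform on the set $\mathcal S$ of the first $m^3$ marked indices, and let every $u_i$ equal $u$. Given the marks, the samples are independent, and those in $\mathcal S$ have law $\nu^-$.

**Bounding $\Lambda$.** By symmetry, $(z-Tu)(z-Tu)^\top$ has the same law under $\nu^-$ as under $\nu$. Its average over $\mathcal S$ therefore has expected squared Frobenius distance $(m^2+m)/m^3$ from the identity. So $\Lambda\le1+o(1)$ with probability $1-o(1)$.

**Bounding $L_l$.** Define
$$\phi(z)=\Pr_{z'\sim\nu}\big(F((z+z')/\sqrt2)\ne l\big),\qquad H(z)=(\langle u,z\rangle+\theta)_+.$$
Condition on the marks and on $z_j$. The events $y_{ij}\ne l$, for $i\in\mathcal S\setminus\{j\}$, are then independent, and each has probability at most $2\phi(z_j)$. By Hoeffding's inequality, except with probability $Ne^{-2m}=o(1)$,
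$$\sum_{i:\,y_{ij}\ne l}w_i\le2\phi(z_j)+\frac2m\qquad\text{for all }j.$$
Also $\max_jH(z_j)\le2T+\theta$, except with probability $Ne^{-2T^2}=o(1)$. On these events,
$$L_l\le2\max_j\phi(z_j)H(z_j)+o(1).\tag{6}$$

Gaussian hypercontractivity (Nelson, 1973) states that the noise operator with correlation $1/\sqrt2$ is a contraction from $L^{(q+1)/2}(\gamma)$ to $L^q(\gamma)$ for $q\ge1$. The function $\phi(Tu+\cdot)$ is this operator applied to $\mathbb I(F(v+\cdot)\ne l)$. Therefore
$$\mathbb E_\nu\phi^q\le\operatorname{err}_F(v)^{2q/(q+1)}\le e^{-A^2(1-1/q)}.$$

Take $q=T/4$. Wherever $H>0$, we have
$$\frac{d\gamma}{d\nu}\le e^{-TH+T\theta+T^2/2}.$$
Moreover, $\sup_{x\ge0}x^qe^{-Tx}=(4e)^{-q}\le10^{-q}$. Markov's inequality and a union bound now give
$$\Pr\Big(\max_j\phi(z_j)H(z_j)\ge\tfrac1{10}\Big)\le N\,10^q\,\mathbb E_\gamma(\phi H)^q\le Ne^{T\theta+T^2/2}\,e^{-A^2(1-4/T)}.\tag{7}$$

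We compare the two exponents. First,
$$\log N+T\theta+T^2/2=(1+\tfrac1k)T^2+2T+O(\log T).$$
Second, $A^2=(1+\frac1k)(T+5/\sqrt2)^2$ and $5\sqrt2-4>3$, so
$$A^2(1-4/T)\ge(1+\tfrac1k)T^2+3T-O(1).$$
Thus (7) tends to zero. By (6), $V_l\le\frac15+\frac14+o(1)$ with probability $1-o(1)$. ∎

### C.3 Completing the proof

Let $r=\rho_k(p)-\epsilon$, and let $l$ be an $(r,1-p)$-candidate for $f$ with witness $v$.

It suffices to construct a rule with failure probability $1/(2k+2)$. Indeed, run that rule $\lceil2(k+1)^2\log(1/\alpha)\rceil$ times and return the $k$ most frequent labels. By Hoeffding's inequality, with probability at least $1-\alpha$ the label $l$ appears in more than a $k/(k+1)$ fraction of the lists. At most $k$ labels can do so.

**High confidence.** Let $h$ be the classifier of Lemma 3, and let $F(w)=h(Gw/\|w\|)$. Algorithm 1 computes exactly $y_{ij}=F((z_i+z_j)/\sqrt2)$.

By Proposition 1, $R=\kappa a/\tau-6+o(1)$. With $A$ as in Lemma 5, this says $a/\tau=A+1/\kappa+o(1)$. Apply Lemma 3, and then Lemma 2 to the point $v/\tau$, whose norm is at most $R-1$. We get
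$$\mathbb E\operatorname{err}_F(v')\le e\cdot\exp\big(-\tfrac12(A+1/\kappa-o(1))^2\big)=o(e^{-A^2/2}).$$
Taking $t=\mu/R$ in Lemma 2 also gives $\Pr(\|v'\|>R)=o(1)$. By Markov's inequality, $l$ is an $(R,e^{-A^2/2})$-candidate for $F$ with probability $1-o(1)$.

By Lemma 5, the computed cost of $l$ is at most $0.47$ with probability $1-o(1)$. By Lemma 4, at most $k$ labels have computed cost that small, so $l$ is returned. The number of queries is at most
$$KN^2=a^{O(1)}e^{R^2/2}\le(1-p)^{-100/\epsilon^2}$$
for large $a$, because $R^2\le98a^2/\epsilon^2$ and $e^{a^2/2}\le1/(1-p)$. This proves the theorem for $p\ge p_0(k,\epsilon)$.

**Bounded confidence.** For $p<p_0$, the radius $r$ lies in a bounded interval. By compactness there is $\Delta=\Delta(k,\epsilon)>0$ with $P_k(r+\epsilon/2)\le p-4\Delta$.

Let $F(w)=f(Gw/\|w\|)$, with $m$ a constant chosen below. Take a finite net $\mathcal V$ inside the ball of radius $r+\epsilon/2$ in $\mathbb R^m$, and define
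$$S_i=\max_{w\in\mathcal V}\Pr(F(w+Z)=i\mid G).$$
The probabilities here are 1-Lipschitz in $w$. By Lemma 2, we can choose $m$ and the mesh of the net, depending only on $k$ and $\epsilon$, so that $\mathbb ES_l\ge p-\Delta$. By Lemma 1, any $k+1$ of the $S_i$ have average at most $p-4\Delta$. So at most $k$ labels have $\mathbb ES_i>p-4\Delta$. It therefore suffices to estimate every $\mathbb ES_i$ to within $\Delta$ and return the $k$ largest estimates.

Draw $n$ matrices $G$. For each, estimate the probabilities from $n$ samples at each net point, and average the resulting maxima over the matrices. At a net point, the variances of the empirical frequencies sum to at most $1/n$. Also $\sum_iS_i^2\le|\mathcal V|$. Each of the two sampling steps therefore contributes at most $\sqrt{|\mathcal V|/n}$ to the expected largest error over all labels. By Markov's inequality, a constant $n=n(k,\epsilon)$ suffices. ∎

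## Appendix D: Proof of Theorem 4

Write $\beta=\sqrt{(k-1)/(2k)}$ and $\psi=\psi_k(\lambda)$. The number of queries is $n=\exp((\lambda+o(1))a^2/2)$. Define
$$Q(x,y)=x^2-2\beta xy+y^2-1.$$
For $0\le y\le\sqrt\lambda$, the roots of $Q(\cdot,y)$ are $\psi_k(y^2)$ and a negative number.

### D.1 Upper bound

Let $r=(\psi-\epsilon)a$, $m=\lceil r^4\rceil$ and $F(w)=f(Gw/\|w\|)$. By compactness, we can choose a constant $\zeta\in(0,\sqrt\lambda)$ such that
$$Q(x,\sqrt\lambda)+2\beta\zeta x\le-\zeta\qquad\text{for }0\le x\le\psi-\epsilon/2.$$
Put $t=\beta(\sqrt\lambda-\zeta)a$.

Query $F$ at $n$ independent standard Gaussian points. Say that a label *passes* if, for some unit vector $u$, every sample in the half-space $\{\langle u,z\rangle\ge t\}$ has that label. Return the passing labels if there are at most $k$ of them, and the empty list otherwise.

**A candidate passes.** Let $l$ be an $(r,1-p)$-candidate for $f$. We have $1-p=o(e^{-a^2/2})$. So by Lemma 2 and Markov's inequality, $l$ is an $(r+1,e^{-a^2/2})$-candidate for $F$ with probability $1-o(1)$.

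Write its witness as $xau$, where $\|u\|=1$ and, for large $a$, $0\le x\le\psi-\epsilon/2$. By a change of measure, the expected number of samples in $\{\langle u,z\rangle\ge t\}$ with a label other than $l$ is at most
$$n\,e^{-a^2/2}\,e^{x^2a^2/2-xat}
=\exp\Big(\frac{a^2}2\big(Q(x,\sqrt\lambda)+2\beta\zeta x+o(1)\big)\Big)=o(1).$$

**At most $k$ labels pass.** Let $u,u'$ be unit vectors with $\langle u,u'\rangle\ge-1/k$. Their unit bisector $b$ has inner product at least $\beta$ with each. In a plane containing them, the unit disc centered at $(t+1)b/\beta$ lies in both half-spaces. The intersection of the half-spaces therefore has measure at least
$$\eta=\tfrac12\exp\Big(-\tfrac12\big((t+1)/\beta+1\big)^2\Big),$$
and $n\eta=e^{\Omega(a^2)}$.

For a class of VC dimension $D$, a sample of size $O((D\log(1/\eta)+\log(1/\alpha'))/\eta)$ meets every member of measure at least $\eta$ with probability $1-\alpha'$ (Blumer et al., 1989). Intersections of two half-spaces in $\mathbb R^m$ have $D=O(m)=O(a^4)$. So with probability $1-o(1)$, every intersection as above contains a sample.

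If $k+1$ labels passed, two of their directions would have inner product at least $-1/k$. A sample in the corresponding intersection would then have two different labels. This proves part 1.

### D.2 Lower bound

Let $r=(\psi+\epsilon)a$. Let $u_1,\dots,u_{k+1}$ be a centered regular simplex of unit vectors in $\mathbb R^k$, and let $\Pi$ consist of the first $k$ rows of a uniformly random orthogonal $d\times d$ matrix. Let $\mathcal D$ be the centered ball of radius $\sqrt d+d^{1/4}$ in $\mathbb R^d$.

For $z\in\mathcal D$, let $f_*(z)$ be the index of the point $ru_i$ nearest to $\Pi z$. Outside $\mathcal D$, let $f_*=1$. Let $f_i$ agree with $f_*$, except that it equals $i$ on
$$\mathcal C_i=\{z\in\mathcal D:\ \|\Pi z-ru_i\|\le a+1\}.$$

**Label $i$ is a candidate for $f_i$.** The error of $f_i$ for label $i$ at the point $r\Pi^\top u_i$ is at most $\Pr(\chi_k>a+1)$, plus a term that vanishes as $d\to\infty$. For large $a$, and then large $d$, this is at most $\Phi(-a)=1-p$.

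**The classifiers differ only where $\|\Pi z\|$ is large.** Suppose $f_i(z)\ne f_*(z)=j$. Then $z\in\mathcal D$, $j\neq i$, and $\Pi z$ is within $a+1$ of both $ru_i$ and $ru_j$. Average the two squared distances and use $\|u_i+u_j\|=2\beta$. With $y=\|\Pi z\|/a$, we get
$$Q(\psi+\epsilon,y)\le2/a+1/a^2.$$
For $0\le y\le\sqrt\lambda$ we have $\psi+\epsilon>\psi_k(y^2)$, so $Q(\psi+\epsilon,y)>0$. By compactness there is $\zeta>0$ such that $Q(\psi+\epsilon,y)\ge\zeta$ on $[0,\sqrt\lambda+\zeta]$. Hence, for large $a$,
$$\|\Pi z\|\ge(\sqrt\lambda+\zeta)a.\tag{8}$$

**The queries miss the difference.** For a fixed $z\in\mathcal D$, the norm $\|\Pi z\|$ is distributed as $\|z\|\,\|(Z_1,\dots,Z_k)\|/\|Z\|$. So (8) has probability at most $\Pr(\chi_k\ge(\sqrt\lambda+\zeta)a)$, plus a term that vanishes as $d\to\infty$, uniformly in $z$. For large enough $d$, this probability is $o(1/n)$ as $a\to\infty$.

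Non-adaptive queries are independent of $\Pi$. Run the rule on $f_1,\dots,f_{k+1}$ with the same internal randomness. With probability $1-o(1)$, all runs receive the same answers and return the same list, and this list omits one of the $k+1$ labels. Thus, for some $i$ and some fixed $\Pi$, the rule omits $i$ on $f_i$ with probability at least $(1-o(1))/(k+1)>\alpha$. This proves part 2. ∎
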